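# A short proof of the risk bounds for the Scaled Fused Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Chen and Dalalyan on regression under fused sparsity with unknown noise level. The true parameter need not be feasible for their program. We observe that, with high probability, either the true sparse vector or a *shrunken* copy of it is feasible. The classical argument for the Dantzig selector then applies directly to the estimation error. The resulting bounds have fewer terms and need only one restricted eigenvalue condition. They hold for every value of the tuning parameter γ and imply the theorem exactly as printed when 1 ≤ γ ≤ 2. For general γ they correct the printed dependence on γ, which we show to be false.

## 1 Introduction

Suppose that we observe a deterministic matrix $\mathbf X\in\mathbb R^{n\times p}$ and the response

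$$\mathbf Y=\mathbf X\beta^*+\sigma^*\xi,\qquad \xi\sim\mathcal N_n(0,\mathbf I_n),\tag{1}$$

where $\beta^*$ and $\sigma^*>0$ are unknown. The analysis of the Dantzig selector for sparse $\beta^*$ and known $\sigma^*$ [4, 2] rests on one fact: $\beta^*$ is feasible, so the $\ell_1$-norm of the estimator is at most that of $\beta^*$. Feasibility of the truth also drives the analysis of the self-tuned variant of Gautier and Tsybakov [8].

Chen and Dalalyan [5] introduced the Scaled Fused Dantzig Selector (SFDS) for the case where $\sigma^*$ is unknown and $\mathbf M\beta^*$ is sparse for a given matrix $\mathbf M$. Related procedures appear in [6, 7]. The quadratic constraint of the SFDS may exclude $\beta^*$. The proof of [5, Theorem 2.1], the only one we know of, therefore builds a random feasible substitute $\tilde\beta$ and compares the estimator with it. It must then bound $\tilde\beta-\beta^*$ in three different losses, and carry this error into the bound on the estimated noise level.

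We show that all these estimates can be dropped, because the inequality

$$\|\mathbf M\hat\beta\|_1\le\|\mathbf M\beta^*\|_1\tag{2}$$

still holds with high probability. Rescaling the truth to make it feasible is the idea of [5]. Our addition is that rescaling is needed only when the factor lies in $[0,1]$, where it cannot increase the $\ell_1$-norm. The rescaled vector is used once, to prove (2), and its distance to the truth plays no role.

## 2 Risk bounds under fused sparsity and unknown noise level

### 2.1 The estimator

Let $\mathbf M\in\mathbb R^{q\times p}$ have rank $q$. Complete it to an invertible matrix $[\mathbf M^\top\ \mathbf N^\top]^\top$ and write the inverse as $[\mathbf M_\dagger\ \mathbf N_\dagger]$, where $\mathbf M_\dagger$ has $q$ columns. As in [5], the rows of $\mathbf M$ are scaled so that every column of $\mathbf X\mathbf M_\dagger$ has Euclidean norm $\sqrt n$. Given $\lambda,\mu>0$, an SFDS is any solution $(\hat\beta,\hat\sigma)$ of

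$$\text{minimize }\|\mathbf M\beta\|_1\quad\text{subject to}\quad
\begin{cases}\|\mathbf M_\dagger^\top\mathbf X^\top(\mathbf Y-\mathbf X\beta)\|_\infty\le\lambda\sigma,\\ \mathbf N_\dagger^\top\mathbf X^\top(\mathbf Y-\mathbf X\beta)=0,\\ n\mu\sigma^2\le\mathbf Y^\top(\mathbf Y-\mathbf X\beta).\end{cases}\tag{P}$$

Here $\lambda$ is normalized as in the proof in [5] and in its program (P2). The display (P1) there carries an extra factor $\sqrt n$ in the first constraint, which that proof does not use.

Let $\mathbf\Pi$ be the orthogonal projector onto the column space of $\mathbf X\mathbf N_\dagger$, let $r$ be its rank, and put

$$\mathbf Z=(\mathbf I_n-\mathbf\Pi)\mathbf X\mathbf M_\dagger .$$

The columns of $\mathbf Z$ have norm at most $\sqrt n$.

### 2.2 Finite sample risk bound

The only further assumption on the design is the following condition from [2].

**Definition 2.1.** *Let $1\le s\le q$. The matrix $\mathbf Z$ satisfies $\mathrm{RE}(s,1)$ with constant $\kappa>0$ if $\|\mathbf Zv\|_2\ge\kappa\sqrt n\,\|v_J\|_2$ whenever $|J|\le s$ and $\|v_{J^c}\|_1\le\|v_J\|_1$.*

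**Theorem 2.1.** *Let $\delta\in(0,1)$ and $t=\log(1/\delta)$. Let $\gamma,\mu>0$ satisfy*

$$\frac{n\mu}{\gamma}\le n-r-2\sqrt{(n-r)t}-2t.\tag{3}$$

*Set $\lambda_0=\sqrt{2n\log(q/\delta)}$ and $\lambda=\sqrt\gamma\,\lambda_0$. Suppose that $\mathbf M\beta^*$ is $s$-sparse and that $\mathbf Z$ satisfies $\mathrm{RE}(s,1)$ with constant $\kappa$. Then, on one event of probability at least $1-6\delta$, every solution of (P) satisfies (2) and, with $\rho=\lambda\hat\sigma+\lambda_0\sigma^*$,*

$$\|\mathbf M(\hat\beta-\beta^*)\|_1\le\frac{4\rho s}{n\kappa^2},\tag{4}$$

$$\|\mathbf X(\hat\beta-\beta^*)\|_2\le\frac{2\rho\sqrt s}{\kappa\sqrt n}+\sigma^*(\sqrt r+\sqrt{2t}),\tag{5}$$

$$\|\mathbf M(\hat\beta-\beta^*)\|_2\le\frac{2\rho\sqrt{2s}}{n\kappa^2},\tag{6}$$

$$\hat\sigma\le\frac{\sigma^*}{\sqrt\mu}+\frac{\lambda\|\mathbf M\beta^*\|_1}{n\mu}+\big(\sigma^*+\|\mathbf M\beta^*\|_1\big)\sqrt{\frac{2t}{n\mu}}.\tag{7}$$

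*Inequalities (2) and (7) require neither sparsity nor the RE condition.*

The proof is in Section A. The only external result it uses is the standard $\chi^2$ tail bound.

### 2.3 Relation with the original statement

Condition (3) is condition (6) of [5]. In our notation, the conclusions (7)–(10) of [5, Theorem 2.1] are

$$\|\mathbf M(\hat\beta-\beta^*)\|_1\le\frac{4\lambda(\hat\sigma+\sigma^*)s}{n\kappa^2}+\frac{\sigma^*}{\kappa}\sqrt{\frac{2st}{n}},\tag{C1}$$

$$\|\mathbf X(\hat\beta-\beta^*)\|_2\le\frac{2\lambda(\hat\sigma+\sigma^*)\sqrt s}{\kappa\sqrt n}+\sigma^*(r+\sqrt{8t}),\tag{C2}$$

$$\|\mathbf M(\hat\beta-\beta^*)\|_2\le\frac{4\lambda_0(\hat\sigma+\sigma^*)\sqrt s}{n\kappa^2}+\frac{\sigma^*}{\kappa}\sqrt{\frac{2t}{n}},\tag{C3}$$

$$\hat\sigma\le\text{right-hand side of (7)}+\frac{\sqrt s\,\sigma^*\log(q/\delta)}{n\kappa\sqrt\mu}.\tag{C4}$$

The first three are asserted with probability $1-6\delta$ and the last with probability $1-7\delta$. For (C3), the stronger condition $\mathrm{RE}(s,s,1)$ is assumed.

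Theorem 2.1 yields these claims as follows.

- For every $\gamma$, (7) gives (C4) without its last term.
- For $\gamma\ge1$, we have $\rho\le\lambda(\hat\sigma+\sigma^*)$. Since $\sqrt r\le r$, we obtain (C1) and (C2). We also obtain (C3) with $\lambda$ in place of $\lambda_0$.
- For $\gamma\le2$, we have $\rho\le\sqrt2\,\lambda_0(\hat\sigma+\sigma^*)$, so (6) gives (C3) as printed.

In these cases the second terms of (C1) and (C3) are superfluous, and so is $\mathrm{RE}(s,s,1)$.

The two restrictions on $\gamma$ exclude nothing that the argument of [5] establishes. That argument produces the factor $\lambda(\hat\sigma+\tilde\sigma)$ for a number $\tilde\sigma\ge\sigma^*/\sqrt\gamma$, and this factor is at least $\rho$. It then replaces $\tilde\sigma$ by $\sigma^*$, which requires $\gamma\ge1$. It also derives (C3) with $\lambda$, and the factor $\sqrt\gamma$ is lost in the final substitution. No proof can give the printed bounds for all $\gamma$.

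**Proposition 2.2.** *There are instances satisfying all the assumptions of [5, Theorem 2.1] in which*

*(i) $\gamma=64$ and (C3) fails with probability greater than $6\delta$;*

*(ii) $\gamma=10^{-8}$ and (C1) fails with probability greater than $6\delta$.*

The examples are given in Section B and are not needed for Theorem 2.1.

## 3 Application to robust estimation

In the outlier model of [5], one has $\mathbf Y=\mathbf A\theta^*+\sqrt n\,\omega^*+\sigma^*\xi$, where $\mathbf A\in\mathbb R^{n\times k}$ has rank $k$ and $\omega^*$ is $s$-sparse. This is (1) with $\mathbf X=[\sqrt n\,\mathbf I_n\ \mathbf A]$, $\beta=(\omega,\theta)$, $\mathbf M\beta=\omega$ and $\mathbf N\beta=\theta$. Thus $q=n$, $r=k$ and $\mathbf Z=\sqrt n(\mathbf I_n-\mathbf\Pi)$, and (4) and (6) control $\hat\omega-\omega^*$.

The equality constraint in (P) reads $\mathbf A(\hat\theta-\theta^*)=\sigma^*\mathbf\Pi\xi-\sqrt n\,\mathbf\Pi(\hat\omega-\omega^*)$. Let $\nu_*$ be the least singular value of $\mathbf A/\sqrt n$. Under the assumptions and on the event of Theorem 2.1, inequalities (6) and (B6) below give

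$$\|\hat\theta-\theta^*\|_2\le\frac1{\nu_*}\left\{\frac{2\rho\sqrt{2s}}{n\kappa^2}+\frac{\sigma^*(\sqrt k+\sqrt{2t})}{\sqrt n}\right\}.$$

## 4 Conclusion and perspectives

The SFDS obeys the same $\ell_1$ comparison as the ordinary Dantzig selector, and its risk bounds follow in the same way. Gaussianity enters only through the six inequalities of Step I below, so the argument applies to any noise for which analogous inequalities hold. We have not determined the exact set of values of $\gamma$ for which the printed forms (C1)–(C3) remain true.

---

# Supplementary material

## A Proof of Theorem 2.1

We first eliminate the unpenalized coordinates, as is done for the outlier model at the end of [5, Section 3]. Since $\mathbf M_\dagger\mathbf M+\mathbf N_\dagger\mathbf N=\mathbf I_p$, we have $(\mathbf I_n-\mathbf\Pi)\mathbf X=\mathbf Z\mathbf M$. Put

$$\alpha^*=\mathbf M\beta^*,\qquad f=\mathbf Z\alpha^*,\qquad e=\sigma^*(\mathbf I_n-\mathbf\Pi)\xi,\qquad y=(\mathbf I_n-\mathbf\Pi)\mathbf Y=f+e.$$

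The equality constraint in (P) says that $\mathbf\Pi(\mathbf Y-\mathbf X\beta)=0$. For any value of $\alpha=\mathbf M\beta$, it can be met by choosing $\mathbf N\beta$ by least squares. Whenever it holds, $\mathbf Y-\mathbf X\beta=y-\mathbf Z\alpha$. Hence, with $\hat\alpha=\mathbf M\hat\beta$, the pair $(\hat\alpha,\hat\sigma)$ solves

$$\text{minimize }\|\alpha\|_1\quad\text{subject to}\quad\|\mathbf Z^\top(y-\mathbf Z\alpha)\|_\infty\le\lambda\sigma,\quad n\mu\sigma^2\le y^\top(y-\mathbf Z\alpha).\tag{Q}$$

Next, split the noise along the signal, taking $a=0$ if $f=0$:

$$e=af+w,\qquad y=(1+a)f+w,\qquad w\perp f.$$

**Step I: the event $\mathcal B$.** Let $\mathcal B$ be the event on which

- (B1) $\|\mathbf Z^\top e\|_\infty\le\lambda_0\sigma^*$,
- (B2) $\|\mathbf Z^\top w\|_\infty\le\lambda_0\sigma^*$,
- (B3) $|a|\,\|f\|_2\le\sigma^*\sqrt{2t}$,
- (B4) $\|e\|_2^2\ge(\sigma^*)^2\big(n-r-2\sqrt{(n-r)t}\big)$,
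- (B5) $\|\xi\|_2\le\sqrt n+\sqrt{2t}$,
- (B6) $\|\mathbf\Pi\xi\|_2\le\sqrt r+\sqrt{2t}$.

The vectors $e$, $w$ and $af$ are images of $\sigma^*\xi$ under deterministic orthogonal projectors. So each coordinate of $\mathbf Z^\top e$ and $\mathbf Z^\top w$ is a centered Gaussian of variance at most $n(\sigma^*)^2$, and $a\|f\|_2$ is one of variance at most $(\sigma^*)^2$. By the bound $\mathbb P(|\mathcal N(0,1)|>x)\le\exp(-x^2/2)$ and a union bound over coordinates, each of (B1)–(B3) fails with probability at most $\delta$.

By [9, Lemma 1], each of the events

$$\chi^2_m<m-2\sqrt{mt}\qquad\text{and}\qquad\chi^2_m>m+2\sqrt{mt}+2t$$

has probability at most $\exp(-t)=\delta$. Since $m+2\sqrt{mt}+2t\le(\sqrt m+\sqrt{2t})^2$, each of (B4)–(B6) also fails with probability at most $\delta$. Thus $\mathbb P(\mathcal B)\ge1-6\delta$, and we work on $\mathcal B$ from now on.

**Step II: proof of (2).** Let $\sigma_0=\sigma^*/\sqrt\gamma$, so that $\lambda\sigma_0=\lambda_0\sigma^*$. By (B3), (B4) and (3),

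$$\|w\|_2^2=\|e\|_2^2-a^2\|f\|_2^2\ge n\mu\sigma_0^2 .$$

There are two cases.

- If $a\in[-1,0]$, take $\alpha=(1+a)\alpha^*$. Then $y-\mathbf Z\alpha=w$, and $y^\top w=\|w\|_2^2$.
- Otherwise $a(1+a)>0$, and we take $\alpha=\alpha^*$. Then $y-\mathbf Z\alpha=e$, and $y^\top e=\|w\|_2^2+a(1+a)\|f\|_2^2\ge\|w\|_2^2$.

In both cases $(\alpha,\sigma_0)$ satisfies the second constraint of (Q). It satisfies the first by (B2) or (B1), respectively. Therefore $\|\hat\alpha\|_1\le\|\alpha\|_1\le\|\alpha^*\|_1$.

**Step III: proof of (4)–(6).** This is the classical argument of [4, 2]. Let $\Delta=\hat\alpha-\alpha^*$ and let $J$ be the support of $\alpha^*$. By (2),

$$\|\Delta_{J^c}\|_1=\|\hat\alpha\|_1-\|\hat\alpha_J\|_1\le\|\alpha^*_J\|_1-\|\hat\alpha_J\|_1\le\|\Delta_J\|_1 .$$

Let $T$ index $s$ entries of $\Delta$ of largest absolute value. Then $\|\Delta_T\|_1\ge\|\Delta_J\|_1$, so $\|\Delta_{T^c}\|_1\le\|\Delta_T\|_1$ as well.

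Since $\mathbf Z\Delta=e-(y-\mathbf Z\hat\alpha)$, (B1) and the first constraint of (Q) give $\|\mathbf Z^\top\mathbf Z\Delta\|_\infty\le\rho$. The RE condition, Hölder's inequality and the Cauchy–Schwarz inequality now yield

$$n\kappa^2\|\Delta_T\|_2^2\le\|\mathbf Z\Delta\|_2^2\le\rho\|\Delta\|_1\le2\rho\sqrt s\,\|\Delta_T\|_2 .$$

Comparing the two ends and substituting back, we get

$$\|\Delta_T\|_2\le\frac{2\rho\sqrt s}{n\kappa^2},\qquad\|\Delta\|_1\le\frac{4\rho s}{n\kappa^2},\qquad\|\mathbf Z\Delta\|_2\le\frac{2\rho\sqrt s}{\kappa\sqrt n}.$$

The second inequality is (4). The third, together with (B6), gives (5), because the equality constraint implies $\mathbf X(\hat\beta-\beta^*)=\mathbf Z\Delta+\sigma^*\mathbf\Pi\xi$. The first gives (6), because

$$\|\Delta_{T^c}\|_2^2\le\|\Delta_{T^c}\|_\infty\|\Delta_{T^c}\|_1\le\frac{\|\Delta_T\|_1^2}{s}\le\|\Delta_T\|_2^2 .$$

(This last estimate is standard, see for instance [3]. Variants of the RE condition are compared in [1, Section 8].)

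**Step IV: proof of (7).** Let $L=\|\alpha^*\|_1$. The right-hand side of (7) equals $U+V+V'$, where

$$U=\frac{\sigma^*(\sqrt n+\sqrt{2t})}{\sqrt{n\mu}},\qquad V=\frac{\lambda L}{n\mu},\qquad V'=L\sqrt{\frac{2t}{n\mu}} .$$

As in [5], we expand the quadratic constraint:

$$n\mu\hat\sigma^2\le(\alpha^*)^\top\mathbf Z^\top(y-\mathbf Z\hat\alpha)+\|e\|_2^2-\hat\alpha^\top\mathbf Z^\top e+e^\top f .$$

The first term is at most $\lambda\hat\sigma L$ by the first constraint. The second is at most $n\mu U^2$ by (B5). The third is at most $\lambda\sigma_0L$ by (2) and (B1). The fourth is at most $\sigma^*\sqrt{2nt}\,L$ by (B3) and $\|f\|_2\le\sqrt n\,L$. Dividing by $n\mu$ gives

$$\hat\sigma^2\le V\hat\sigma+U^2+\sigma_0V+\frac{\sigma^*}{\sqrt\mu}V' .$$

Condition (3) implies $\mu\le\gamma$, so $\sigma_0\le\sigma^*/\sqrt\mu\le U$. Hence

$$\hat\sigma(\hat\sigma-V)\le(U+V+V')\,U .$$

If $\hat\sigma>U+V+V'$, then also $\hat\sigma-V>U>0$, which contradicts this inequality. This proves (7). ∎

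## B Proof of Proposition 2.2

In both examples $\sigma^*=s=1$ and $q=2$.

**Part (i).** Take $n=300$, $\delta=0.1$, $\gamma=64$, $\mu=1$, $\mathbf M=\mathbf I_2$, $\mathbf X^\top\mathbf X=n\mathbf I_2$ and $\beta^*=(b,0)^\top$ with $b>0$. Then $r=0$, condition (3) holds, both RE conditions hold with $\kappa=1$, and $\lambda\ge n$.

The pair $(0,\|\mathbf Y\|_2/\sqrt n)$ is feasible. So every solution has $\hat\beta=0$ and $\hat\sigma\le b+\|\xi\|_2/\sqrt n$. The left-hand side of (C3) equals $b$. Since $4\lambda_0/n<0.6$, the right-hand side is at most $0.6\,b$ plus a random variable that does not depend on $b$. Thus (C3) fails with probability tending to one as $b\to\infty$.

**Part (ii).** Let $h=10^{-4}$ and $\gamma=h^2$. Choose a $2\times2$ matrix $\mathbf W$ with

$$\mathbf W^\top\mathbf W=\mathbf G=\begin{pmatrix}1-3h&1-2h\\1-2h&1\end{pmatrix},\qquad\text{and put }\kappa^2=\det\mathbf G=h(1-4h).$$

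Take $p=3$, $\mathbf M=[\mathbf I_2\ 0]$ and $\mathbf N=(0,0,1)$. Let the first two rows of $\mathbf X/\sqrt n$ be $[\mathbf W\ 0]$, the third be $(\sqrt{3h},0,1)$, and the others be zero.

The columns of $\mathbf X$ have norm $\sqrt n$, the matrix $\mathbf\Pi$ projects onto the third coordinate, and $\mathbf Z^\top\mathbf Z=n\mathbf G$. The diagonal entries of $\mathbf G$ are at most one, so $v^\top\mathbf Gv\ge\kappa^2\|v\|_\infty^2$ for all $v$. Hence $\mathrm{RE}(1,1)$ holds with constant $\kappa$. For large $n$, let $\mu=\mu_n$ give equality in (3), so that $\mu_n\to\gamma$.

*The limiting program.* Use one i.i.d. sequence $(\xi_i)$ for all $n$. Change variables to $u=\sqrt n\,\alpha$, with true value $u^*=(b,0)^\top$, and put

$$\ell=\sqrt{2\log(2/\delta)},\quad\xi'=(\xi_1,\xi_2)^\top,\quad y'=\mathbf Wu^*+\xi',\quad z(u)=\mathbf W^\top(y'-\mathbf Wu).$$

The constraints of (Q) become

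$$\|z(u)\|_\infty\le\ell\sqrt\gamma\,\sigma,\qquad n\mu_n\sigma^2\le y'^\top(y'-\mathbf Wu)+\sum_{i=4}^n\xi_i^2 .$$

Let $(\hat u_n,\hat\sigma_n)$ be any sequence of solutions. Since $(\mathbf W^{-1}y',0)$ is feasible, $\hat u_n$ is bounded. By the strong law of large numbers, almost surely $\limsup\sqrt\gamma\,\hat\sigma_n\le1$, and every $u$ with $\|z(u)\|_\infty<\ell$ is eventually feasible for a suitable $\sigma$. Therefore every limit point of $\hat u_n$ minimizes $\|u\|_1$ on the parallelogram $K=\{u:\|z(u)\|_\infty\le\ell\}$.

We have $u=\mathbf W^{-1}y'-\mathbf G^{-1}z(u)$ and $\mathbf G^{-1}(1,1)^\top=(2h,-h)^\top/\kappa^2$. So $u_1+u_2$ has a unique minimizer on $K$, namely

$$u^\circ=u^*+\mathbf W^{-1}\xi'+\ell\,\mathbf G^{-1}d,\qquad d=(-1,1)^\top .$$

If both coordinates of $u^\circ$ are nonnegative, it is also the unique minimizer of $\|u\|_1$ on $K$, and $\hat u_n\to u^\circ$.

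The Gaussian variable $u_2^\circ$ has mean $\ell(2-5h)/\kappa^2\ge\ell/\kappa$ and variance at most $\kappa^{-2}$. It is therefore negative with probability at most $\delta/2$. The same holds for $u_1^\circ$ once $b$ is large enough.

*Failure of (C1).* Let $H=d^\top\mathbf G^{-1}d=(4-7h)/\kappa^2$, and write $d^\top\mathbf W^{-1}\xi'=\sqrt H\,g$ with $g\sim\mathcal N(0,1)$. If $g\ge2\ell/3$, then

$$\|u^\circ-u^*\|_1\ge d^\top(u^\circ-u^*)=\ell H+\sqrt H\,g\ge\ell\Big(\frac4{\kappa^2}-8+\frac{1.3}{\kappa}\Big).$$

On the other hand, $\sqrt n$ times the right-hand side of (C1) has upper limit at most

$$\ell\Big(\frac{4(1+h)}{\kappa^2}+\frac1\kappa\Big)\le\ell\Big(\frac4{\kappa^2}+5+\frac1\kappa\Big).$$

This is strictly smaller, since $1/\kappa\ge100$. Hence (C1) fails for all large $n$ on an event of probability at least $\mathbb P(g\ge2\ell/3)-\delta$.

As $\delta\to0$, we have $\mathbb P(g\ge2\ell/3)=\delta^{4/9+o(1)}$, which eventually exceeds $7\delta$. Fixing such a $\delta$, then $b$, and then a sufficiently large $n$ completes the proof. ∎
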